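# The Asymptotically Cheapest Averaging Window for Rate Guarantees in Cellular Networks with Smooth Rate Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guaranteed bit rate is specified together with an averaging window. We ask how much utility a scheduler must give up to keep the windowed throughput above the guarantee in nearly every slot, and which window shape makes this price smallest. We assume a uniformly ergodic Markov channel with known statistics, a smooth concave utility, and a nondegenerate optimum at which the average rate region is smooth and curved. The window length $W$ tends to infinity, and the permitted fraction $\varepsilon$ of violating slots satisfies $\exp(-W^{o(1)})\le\varepsilon\le 1/W$. For the exponentially weighted moving average (EWMA) and for the rectangular window, the price is $W^{-2/3+o(1)}$. Over all windows of span $W$ and all causal schedulers, the least price is $(1+o(1))\,\gamma(\ln W)^2/(8W)$, where $\gamma$ is an explicit constant of the system. A Kaiser window attains it. The result allows several simultaneous guarantees.

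## I. Introduction

A 5G network slice may promise minimum throughputs to some of its UEs (user equipments). Kumar and Sundaresan [1] implement such promises by adding an *index-bias* to the usual scheduling index. They measure throughput by an EWMA, and they note that the standard attaches an averaging window of 2000 ms to guaranteed rate services.

When a guarantee is binding, the optimal operating point gives the UE exactly its guaranteed rate. Convergence to this point says nothing about how often the *measured* throughput is below the guarantee. To make that event rare, the scheduler must give the UE a margin, suppress the fluctuations, or both. Each costs utility, and the cost depends on how the window weights the past. In this paper we treat the shape of the window as a design variable and find the cheapest one.

### A. Related Literature

Gradient scheduling is analyzed in [2], [3]. Long-run rate guarantees are handled by token counters in [4], [5], and by a slow index-bias in [1]. Finite windows appear in [6], for proportional fairness, and in [7], for temporal shares over a block of slots. Sliding-window constraints have recently been studied for bandits [8]. We know of no work that optimizes the price of a guarantee over the window shape.

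Two known effects put our results in context. Meeting a constraint over a single block of $W$ slots, with continuously distributed rewards, costs order $(\ln W)/W$ per slot [9]. Confining a random walk to a band of width $B$ costs order $B^{-2}$ per slot [10]. Balancing the latter against a linear cost gives the cube-root laws of [11], [12], and it also explains the exponent $2/3$ below.

Our tools are borrowed. The filter is the Szegő–Kolmogorov spectral factor [13], used as in noise shaping [14]. The lower bound uses multipliers that see the future, in the spirit of information relaxation [15]. Markov noise is treated with the Poisson equation [16], and the window is Kaiser's [17]. Lemma 2 is an estimate of a classical kind, which we prove directly.

### B. Contributions and Outline

Section II gives the model and Conditions 1–3, which are assumed throughout. Section III constructs an index-bias scheduler for a given window. Section IV bounds its loss from above and the loss of every causal scheduler from below. For $\exp(-W^{o(1)})\le\varepsilon\le1/W$, we obtain the following prices.

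| Window | Price | Where |
|---|---|---|
| EWMA or rectangular | $W^{-2/3+o(1)}$ | Corollary 1 |
| $n$ of these in cascade | $W^{-2n/(2n+1)+o(1)}$ | Corollary 1 |
| Best of span $W$ (Kaiser) | $(1+o(1))\,\gamma(\ln W)^2/(8W)$ | Theorem 2 |
| Any of mean age at most $W/2$ | at least $(1-o(1))\,\gamma(\ln W)^2/(\pi^2W)$ | Theorem 2 |

The third line is the main result. Theorem 1 also gives a spectral formula for the price of a general window, up to factors of $\ln^2(1/\varepsilon)$, under the growth conditions stated there. Section V works out examples.

## II. System Model, Notation, & Problem Definition

One base station serves $M$ UEs in slots $k\ge0$.

- $S(k)$, $k\in\mathbb Z$: the channel state, a stationary Markov chain with kernel $P$ and marginal law $\pi$.
- $\mathcal R_s\subset[0,\hat r]^M$: the compact rate region in state $s$. Its $\pi$-average is $\overline{\mathcal R}$.
- $r^*(w,s)$: a measurable maximizer of $w\cdot r$ over $\mathcal R_s$, for $w\in\mathbb R^M$.
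- $H_s(w)=w\cdot r^*(w,s)$. Its $\pi$-average $H(w)$ is the support function of $\overline{\mathcal R}$.
- $r(k)\in\mathcal R_{S(k)}$: the rates allotted in slot $k$. A *scheduler* makes $r(k)$ measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by $(S(j))_{j\le k}$ and an independent random seed.
- $U$, $\theta_{\min}$: a concave utility on $[0,\hat r]^M$ and the vector of rate guarantees.
- $\theta^*$: a maximizer of $U$ over $\{r\in\overline{\mathcal R}:r\ge\theta_{\min}\}$. This is the problem of [1].
- $h=(h_j)_{j\ge0}$: a *window*, that is, a nonnegative sequence with sum 1. It has *span* $W$ if $h_j=0$ for $j\ge W$. Its *mean age* is $\sum_j jh_j$, and its variation is $V(h)=h_0+\sum_{j\ge1}|h_j-h_{j-1}|$.
- $\theta(k)=\sum_{j\ge0}h_jr(k-j)$: the windowed throughput, with $r(j)=\theta^*$ for $j<0$. The EWMA has $h_j=a(1-a)^j$.

For a sequence $x$, we write $\|x\|$ for its $\ell^2$ norm and $\hat x(\omega)=\sum_jx_je^{ij\omega}$. The average over $\omega\in[-\pi,\pi]$ is $\langle\cdot\rangle$.

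A scheduler is *$\varepsilon$-compliant* if, for every UE $i$,
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb P\big(\theta_i(k)<\theta_{i,\min}\big)\le\varepsilon .$$
Put $\bar r_n=\frac1n\sum_{k<n}\mathbb E\,r(k)$. The *scheduling problem* is to find the price
$$\Delta(h,\varepsilon)=\inf_{\varepsilon\text{-compliant schedulers}}\ \limsup_{n\to\infty}\big[U(\theta^*)-U(\bar r_n)\big].$$
The *design problem* is to minimize this price over windows of span $W$.

**Condition 1 (Uniform ergodicity).** For some $\rho<1$, $\ \sup_s\|P^j(\cdot|s)-\pi\|_{\rm TV}\le C\rho^j$. □

**Condition 2 (Nondegenerate optimum).** The gradient $\nabla U$ exists and is Lipschitz near $\theta^*$. There is a multiplier $\nu^*\ge0$ such that $\theta^*$ maximizes $w^*\cdot r$ over $\overline{\mathcal R}$, where $w^*=\nabla U(\theta^*)+\nu^*$. The set $G=\{i:\nu_i^*>0\}$ is nonempty, and $\theta_i^*=\theta_{i,\min}$ on $G$. Each $i\notin G$ has $\theta_{i,\min}=0$ or $\theta^*_i>\theta_{i,\min}$. □

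A subscript $G$ restricts a vector to these coordinates. Vectors in $\mathbb R^G$ are extended by zeros when needed.

**Condition 3 (Smoothness, curvature and noise).** The function $H$ is $C^2$ near $w^*$, and the $G\times G$ block $K$ of its Hessian at $w^*$ is positive definite. The conditional mean $m_w(s)=\int r^*(w,s')P(ds'|s)$ is Lipschitz in $w$ near $w^*$, uniformly in $s$. The matrix
$$\Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k<n}r_G^*(w^*,S(k))\Big)$$
is nonzero. □

Section V-A checks Condition 3 for a standard fading model. The constant in our results is
$$\gamma=\operatorname{tr}(K^{-1}\Sigma)>0 .$$

The system is fixed. The window, the tolerance $\varepsilon\to0$ and the design parameters depend on an index $W\to\infty$, to which $o(\cdot)$ refers. Constants $C$ depend only on the system. We write $L=\ln(1/\varepsilon)$.

## III. Scheduling with Windowed Guarantees

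### A. Motivation for the algorithm

This subsection is heuristic. Take one guarantee and independent slots. Changing the bias by $\delta$ changes the mean rate by $u\approx K\delta$, and it lowers the mean of $w^*\cdot r$ by about $u^2/(2K)$.

Let $\xi(k)$ be the unpredictable part of the rate in slot $k$, and choose $u(k)=\sum_{j\ge1}f_j\xi(k-j)$. With $f_0=1$, the loss is $\frac\gamma2(\|f\|^2-1)$. The windowed throughput then has standard deviation proportional to $\|h*f\|$. To trade one against the other, we minimize
$$\|f\|^2+\|h*f\|^2/t=\big\langle(1+|\hat h|^2/t)\,|\hat f|^2\big\rangle$$
for a parameter $t>0$. This is Szegő's prediction problem. Its value is $e^{J_h(t)}$, where
$$J_h(t)=\big\langle\ln(1+|\hat h|^2/t)\big\rangle. \tag{1}$$

### B. The index-bias filter

For a bounded, even, measurable $q\ge0$ on $[-\pi,\pi]$, define
$$c_j=\langle\ln(1+q)\cos j\omega\rangle,\qquad J=c_0,\qquad \sum_{j\ge0}f_jz^j=\exp\Big(-\sum_{j\ge1}c_jz^j\Big). \tag{2}$$
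A sequence of such functions is *narrowband* if $0<J\to0$ and $J-c_1=o(J)$.

**Lemma 1.** The power series in (2) and its reciprocal are bounded in the unit disc, and:

(a) $|\hat f|^2=e^J/(1+q)$. Hence $\sum_{j\ge1}f_j^2\le e^J-1$ and $\langle q|\hat f|^2\rangle\le Je^J$.

(b) $|f_j|\le J(1+J)^{j-1}$ for $j\ge1$.

(c) For narrowband $q$, $\ f_j/J\to-1$ for each fixed $j\ge1$, and
$$f_1^2+\sum_{j\ge2}(f_j-f_{j-1})^2=o(J).$$

*Proof.* The function $J+2\operatorname{Re}\sum_{j\ge1}c_jz^j$ is the Poisson integral of the bounded function $\ln(1+q)$. This gives the boundedness and the formula for $|\hat f|^2$. The rest of (a) follows from Parseval's identity and $q/(1+q)\le\ln(1+q)$.

Since $|c_j|\le J$, the series is dominated coefficientwise by $(1-Jz/(1-z))^{-1}$. This gives (b).

For fixed $j$ we have $f_j=-c_j+O(J^2)$ and $0\le J-c_j\le j^2(J-c_1)$, which gives the first part of (c). Finally, $\langle|1-e^{i\omega}|^2|\hat f|^2\rangle\le2e^J$ and $f_1=-c_1$. By Parseval's identity, the sum in (c) is therefore at most $2(e^J-1-c_1)=o(J)$. ∎

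### C. The scheduler

For $w$ near $w^*$, the $\pi$-mean of $r^*(w,\cdot)$ is a subgradient of $H$, so it equals $\nabla H(w)$. Likewise $\theta^*=\nabla H(w^*)$. Define
$$\phi_w=\sum_{j\ge0}\big(P^jm_w-\nabla H(w)\big),$$
$$\xi_w(k)=r^*(w,S(k))-\nabla H(w)+\phi_w(S(k))-\phi_w(S(k-1)). \tag{3}$$
By Conditions 1 and 3, $\phi_w(s)$ is bounded and Lipschitz in $w$, uniformly in $s$. The $\xi_w(k)$ are bounded martingale differences. The vector $\xi^*(k):=(\xi_{w^*}(k))_G$ has covariance $\Sigma$. For independent slots, $\phi_w=0$.

Let $\Psi$ be the local inverse of the map $\delta\mapsto(\nabla H(w^*+\delta)-\theta^*)_G$ on $\mathbb R^G$. It is $C^1$, with $\Psi(0)=0$ and $\Psi'(0)=K^{-1}$.

Given $h$, $\varepsilon$ and $t$, take $q=|\hat h|^2/t$ in (2). Fix a large constant $C_1$ and a small constant $\alpha>0$. Define the margin and the clipping level by
$$\mu=C_1\big(\sqrt{tJL}+V(h)+\varepsilon^2\big),\qquad \eta=C_1\sqrt{JL}.$$
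Start with $Q(0)=0$ and $w(-1)=w^*$. In slot $k$, compute
$$v(k)=\mu\mathbf 1+\sum_{j=1}^kf_j\,\xi_G(k-j),\qquad \bar v(k)=v(k)\,1_{\{|v(k)|\le\eta\}},$$
$$u(k)=\bar v(k)-\alpha Q(k),\qquad w(k)=w^*+\Psi(u(k)).$$
Allot $r(k)=r^*(w(k),S(k))$. Then update
$$\xi(k)=\xi_{w(k)}(k),\qquad e(k)=(\phi_{w(k)}-\phi_{w(k-1)})(S(k-1)),$$
$$Q(k+1)=(1-\alpha)Q(k)+e_G(k).$$
Thus the index-bias added to $\nabla U(\theta^*)$ is $\nu^*+\Psi(u(k))$. The variable $Q$ corrects for channel memory and vanishes for independent slots.

## IV. Analysis of the Price

### A. Outline of the analysis: a two UE example

We first sketch the argument for two UEs, one of which has a guarantee. The filter costs about $\gamma J/2$. The margin costs about $\nu^*\sqrt{tJL}$, which is negligible when $t$ is somewhat smaller than $J$.

For the lower bound, we attach a random multiplier to the constraint in each slot. The multiplier that is dual to our filter fluctuates around $\nu^*$ by about $\sqrt{J/t}$. It is therefore almost always positive when $t$ is somewhat larger than $J$.

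Both bounds point to $t\approx J$. For the best windows this means $t\approx1/W$, so $|\hat h|$ should fall from 1 to $W^{-1/2}$ as quickly as the span permits.

The proofs repeatedly use Azuma's inequality. For the bounded martingale differences above and deterministic weights $(b_j)\in\ell^2$,
$$\mathbb P\Big(\Big|\sum_jb_j\xi(j)\Big|>x\Big)\le C\exp\big(-x^2/(C\|b\|^2)\big). \tag{4}$$

### B. The loss of the scheduler

**Proposition 1.** Let $q=|\hat h|^2/t$, and suppose that $JL\to0$, $tL=o(J)$ and $\varepsilon\le J$. Unless the slots are independent, suppose also that $q$ is narrowband and $V(h)=o(J)$. Then
$$\Delta(h,\varepsilon)\le(\gamma/2+o(1))J .$$

*Proof.* For independent slots, $\phi=e=Q=0$, and we omit $V(h)$ from $\mu$ and from all estimates below. In either case $\mu=o(J)$ and $\eta\to0$. The estimates are uniform in $k$.

*Step 1: the correction is small.* By Lemma 1(a), $\|v(k)\|_{L^2}=O(\sqrt J)$. By (4), $\mathbb P(|v(k)|>\eta)\le\varepsilon^6$ if $C_1$ is large, and $\mathbb E|v(k)|^4=O(J^2)$. Hence
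$$\mathbb E|v(k)-\bar v(k)|=o(\varepsilon^3),\qquad \|v(k)-\bar v(k)\|_{L^2}=o(\sqrt J). \tag{5}$$

Put $u(-1)=\bar v(-1)=Q(-1)=0$. While $u$ stays near 0, we have $|e(k)|\le C_0|u(k)-u(k-1)|$ for a constant $C_0\ge1$. Choose $\alpha=1/(4C_0)$.

For $p\in\{2,\infty\}$, let
$$d_p=\sup_k\|\bar v(k)-\bar v(k-1)\|_{L^p},\qquad E_k=\max_{j<k}\|e(j)\|_{L^p},\qquad E_0=0.$$
The recursion for $Q$ gives $\alpha\|Q(k)\|_{L^p}\le E_k$ and $\|Q(k)-Q(k-1)\|_{L^p}\le2E_k$. Thus $\|e(k)\|_{L^p}\le C_0d_p+E_k/2$, and by induction
$$\|e(k)\|_{L^p}\le2C_0d_p,\qquad \alpha\|Q(k)\|_{L^p}\le2C_0d_p .$$
Since $d_\infty\le2\eta$, the induction with $p=\infty$ shows that the scheduler is well defined and that $u,e,Q=O(\eta)$. With $p=2$, Lemma 1(c) and (5) give
$$\|e(k)\|_{L^2}+\|Q(k)\|_{L^2}=o(\sqrt J). \tag{6}$$

*Step 2: compliance.* Put $\psi(k)=\phi_{w(k)}(S(k))$. By (3),
$$r(k)=\nabla H(w(k))+\xi(k)+e(k)+\psi(k-1)-\psi(k). \tag{7}$$
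The process $B(k)=Q(k)-\psi_G(k-1)$ is bounded, and the $G$-coordinates of (7) read
$$r_G(k)-\theta_G^*=\bar v(k)+\xi_G(k)+B(k+1)-B(k). \tag{8}$$
Convolve with $h$ over $0\le j\le k$ and sum by parts:
$$\theta_G(k)-\theta^*_G=\mu\mathbf 1\sum_{j\le k}h_j+(h*f*\xi_G)(k)-\big(h*(v-\bar v)\big)(k)+O(V(h)).$$
Lemma 1(a) gives $\|h*f\|^2\le tJe^J$. By (4), the second term is at most $C\sqrt{tJL}$ in size, except with probability $\varepsilon^2$. By (5) and Markov's inequality, the third is at most $\varepsilon^2$ in size, except with probability $o(\varepsilon)$. For large $C_1$, the margin dominates these terms once $\sum_{j\le k}h_j\ge1/2$. This proves compliance on $G$.

For $i\notin G$, equation (7) gives $\theta_i(k)=\theta_i^*+(h*\xi_i)(k)+o(1)$. Also $\|h\|^2\le J$, because $\ln(1+x/t)\ge x$ for $0\le x\le1$ and $t\le1/2$. So a slack guarantee fails with probability at most $Ce^{-1/(CJ)}\le\varepsilon$.

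*Step 3: utility.* Since $H$ is differentiable at $w^*$, so is the convex function $H_s$ for $\pi$-almost every $s$. For those $s$, the map $r^*(\cdot,s)$ is continuous at $w^*$. As $|w(k)-w^*|=O(\eta)$, bounded convergence shows that the covariance of $\xi_G(k)$ is $\Sigma+o(1)$. Orthogonality of martingale differences, Lemma 1(a), (5) and (6) now give
$$\mathbb E\,u(k)^TK^{-1}u(k)\le(\gamma+o(1))J,\qquad |\mathbb E\,u(k)|=o(\sqrt J). \tag{9}$$
Euler's identity $w\cdot\nabla H(w)=H(w)$ and Taylor's formula give
$$w^*\cdot\big(\theta^*-\nabla H(w(k))\big)=(\tfrac12+o(1))\,u(k)^TK^{-1}u(k). \tag{10}$$

Next we bound $w^*\cdot e(k)$. Optimality of $r^*$ implies $w\cdot(m_w-m_{w'})\ge0\ge w'\cdot(m_w-m_{w'})$. Therefore
$$|w^*\cdot(m_w-m_{w'})|\le C\big(|w-w^*|+|w'-w^*|\big)|w-w'| .$$
By Condition 1, the same bound holds for $\phi$ in place of $m$. In the Markov case, Step 1 gives $\|u(k)-u(k-1)\|_{L^2}=o(\sqrt J)$. Hence $\mathbb E|w^*\cdot e(k)|=o(J)$ in both cases.

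Let $\bar r$ be any limit point of $\bar r_n$. Averaging (7), and using (6), (9) and (10), gives
$$w^*\cdot(\theta^*-\bar r)\le(\gamma/2+o(1))J,\qquad |\bar r-\theta^*|=o(\sqrt J).$$
Averaging (8) gives $|\bar r_G-\theta_G^*|=o(J)$. The proposition follows from
$$U(\theta^*)-U(\bar r)\le w^*\cdot(\theta^*-\bar r)+\nu^*\cdot(\bar r-\theta^*)+C|\bar r-\theta^*|^2. \qquad∎$$

### C. A lower bound for every scheduler

**Proposition 2.** Let $q$ be even, with $0\le q\le|\hat h|^2/t$, and define $J$ by (2). Suppose that $0<J\to0$ and $J\ln(1/J)=o(t)$. Unless the slots are independent, suppose also that $q$ is narrowband. Then
$$\Delta(h,\varepsilon)\ge(\gamma/2-o(1))J-C\varepsilon .$$

*Proof. Step 1: random multipliers.* Define a real two-sided sequence $p$ by
$$\hat p=q\hat f=e^J\big/\,\overline{\hat f}-\hat f .$$
The function $1/\overline{\hat f}$ has constant term 1 and no positive frequencies. Hence $p_0=e^J-1$ and $p_j=-f_j$ for $j\ge1$.

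Let $\hat l=\hat p/\overline{\hat h}$, with $\hat l=0$ where $\hat h=0$. By Lemma 1(a), $\|l\|^2\le Je^J/t$. Define the stationary processes
$$\lambda(k)=-K^{-1}\sum_{j\in\mathbb Z}l_j\,\xi^*(k-j),\qquad \delta(k)=-K^{-1}\sum_{j\ge0}p_j\,\xi^*(k-j).$$
Since $\sum_{n\ge0}h_nl_{j+n}=p_j$ for all $j\in\mathbb Z$,
$$\mathbb E\Big[\sum_{n\ge0}h_n\lambda(k+n)\,\Big|\,\mathcal F_k\Big]=\delta(k). \tag{11}$$

*Step 2: weak duality.* Fix an $\varepsilon$-compliant scheduler, and let $\nu_0=\min_{i\in G}\nu_i^*$. On the event $|\lambda(k)|\le\nu_0$, the vector $\nu^*+\lambda(k)$ is nonnegative and bounded. By (4) and $J\ln(1/J)=o(t)$, we have $\mathbb E[\,|\lambda(k)|;\,|\lambda(k)|>\nu_0]=o(J)$. Throughputs are bounded, so
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,(\nu^*+\lambda(k))\cdot(\theta(k)-\theta^*)\ge-C\varepsilon-o(J).$$
Expand $\theta(k)$ and interchange the sums. The boundary terms vanish as $n\to\infty$, because $h$ is summable. Since $r(k)$ is $\mathcal F_k$-measurable, (11) gives
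$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,(\nu^*+\delta(k))\cdot(r(k)-\theta^*)\ge-C\varepsilon-o(J). \tag{12}$$

Put $y(s)=r^*_G(w^*,s)-\theta_G^*$ and
$$g(\delta,s)=H_s(w^*+\delta)-H_s(w^*)-\delta\cdot r^*(w^*,s).$$
From $(w^*+\delta(k))\cdot r(k)\le H_{S(k)}(w^*+\delta(k))$ and stationarity,
$$\mathbb E\,(w^*+\delta(k))\cdot(r(k)-\theta^*)\le\mathbb E\,\delta(0)\cdot y(S(0))+\mathbb E\,g(\delta(0),S(0)).$$
Combine this with (12) and the concavity bound $U(\theta^*)-U(\bar r_n)\ge\nabla U(\theta^*)\cdot(\theta^*-\bar r_n)$. We obtain
$$\Delta(h,\varepsilon)\ge-\mathbb E\,\delta(0)\cdot y(S(0))-\mathbb E\,g(\delta(0),S(0))-C\varepsilon-o(J). \tag{13}$$
No term on the right depends on the scheduler.

*Step 3: the linear term.* We have
$$-\mathbb E\,\delta(0)\cdot y(S(0))=\sum_{j\ge0}p_j\gamma_j,\qquad \gamma_j=\mathbb E\,\xi^*(0)^TK^{-1}y(S(j)).$$
Condition 1 gives $|\gamma_j|\le C\rho^j$. Since $\xi^*(0)$ is orthogonal to functions of $S(-1)$, equation (3) gives
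$$\sum_{j\ge0}\gamma_j=\mathbb E\,\xi^*(0)^TK^{-1}\big(y+(\phi_{w^*})_G\big)(S(0))=\mathbb E\,\xi^*(0)^TK^{-1}\xi^*(0)=\gamma .$$
By Lemma 1(b), Lemma 1(c) and dominated convergence, $\sum_jp_j\gamma_j=(\gamma+o(1))J$. For independent slots only $\gamma_0$ is nonzero, so Lemma 1(c) is not needed.

*Step 4: the convex term.* The function $g$ is convex in $\delta$, and $0\le g\le C|\delta|$. Its $\pi$-average is $\frac12\delta^TK\delta+o(|\delta|^2)$ as $\delta\to0$, and is at most $C|\delta|^2$ everywhere.

Let $N=\lceil J^{-1/4}\rceil$. Write $\delta(0)=\delta'+\delta''$, where $\delta''$ collects the terms with $j<N$. For fixed $\tau\in(0,1)$,
$$g(\delta(0),s)\le(1-\tau)\,g\big(\delta'/(1-\tau),s\big)+\tau\,g(\delta''/\tau,s).$$
By Lemma 1(b), $\delta''/\tau$ lies in a deterministic cube centered at 0 with side $CNJ/\tau$. On this cube, $g$ is at most the sum of its values at the vertices. The last term therefore has mean $O(N^2J^2/\tau)=o(J)$.

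The vector $\delta'$ is $\mathcal F_{-N}$-measurable. By Condition 1, replacing $S(0)$ by an independent sample from $\pi$ changes the mean of the first term by $O(\rho^N)=o(J)$. Lemma 1(a) gives $\mathbb E\,\delta'^TK\delta'\le\gamma(e^J-1)$. By (4), $\mathbb E|\delta'|^4=O(J^2)$, so the Taylor remainder has mean $o(J)$. Hence
$$\mathbb E\,g(\delta(0),S(0))\le\frac{\gamma J}{2(1-\tau)}+o(J).$$
Substitute Steps 3 and 4 into (13), and let $\tau\downarrow0$. ∎

### D. Main results on the choice of window

The function $J_h(t)$ in (1) is continuous and decreases from $\infty$ to $0$. Hence there is a unique $\Gamma=\Gamma(h)>0$ with
$$\Gamma=\big\langle\ln(1+|\hat h|^2/\Gamma)\big\rangle .$$

**Theorem 1.** Assume Conditions 1–3. Consider windows and tolerances $\varepsilon\to0$ with $\Gamma L^3\to0$ and $\varepsilon=o(\Gamma/L^2)$. Suppose that the slots are independent or that $V(h)=o(\Gamma/L)$. Then
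$$(\gamma/2-o(1))\,J_h(\Gamma L^2)\le\Delta(h,\varepsilon)\le(\gamma/2+o(1))\,J_h(\Gamma/L^2).$$
In particular, $\Gamma/(CL^2)\le\Delta(h,\varepsilon)\le C\,\Gamma L^2$ for large $W$.

*Proof.* By concavity of the logarithm,
$$\Gamma/L^2\le J_h(\Gamma L^2)\le\Gamma\le J_h(\Gamma/L^2)\le\Gamma L^2.$$
Take $q=|\hat h|^2/t$, with $t=\Gamma L^2$ in Proposition 2 and $t=\Gamma/L^2$ in Proposition 1. In both cases $\varepsilon=o(J)$, so $\ln(1/J)\le L$, and the required relations between $t$ and $J$ follow. In both cases also $tJ\ge\Gamma^2/L^2$. If $V(h)=o(\Gamma/L)$, then
$$J-c_1\le\langle(1-\cos\omega)|\hat h|^2\rangle/t\le V(h)^2/(2t)=o(J),$$
so $q$ is narrowband. ∎

It remains to optimize over $h$. The next two lemmas are proved in the Appendix.

**Lemma 2.** Let $t=e^{-2A}$ with $0<A=O(\ln W)$, and put
$$I=\frac1{2\pi}\int_{|\omega|\le W^{-1/2}}\ln(1+|\hat h|^2/t)\,d\omega .$$
Uniformly over windows:

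(a) if $h$ has span $W$, then $I\ge(1-o(1))A^2/W$;

(b) if $h$ has mean age at most $W/2$, then $I\ge(8/\pi^2-o(1))A^2/W$.

The *Kaiser window* of span $W$ and parameter $\beta$ is
$$h_j\propto I_0\Big(\beta\sqrt{1-s_j^2}\Big),\qquad s_j=\frac{2j+1-W}{W},\qquad 0\le j<W,$$
where $I_0$ is the modified Bessel function.

**Lemma 3.** Let $h$ be the Kaiser window with $\beta\to\infty$ and $\beta=O(\ln W)$. Then $q=e^{2\beta}|\hat h|^2$ is narrowband, $J=(1+o(1))\beta^2/W$, and $V(h)=O(\beta/W)$.

**Theorem 2.** Assume Conditions 1–3. Let $\varepsilon\le1/W$ and $\ln(1/\varepsilon)=W^{o(1)}$. Then
$$\inf_{h\text{ of span }W}\Delta(h,\varepsilon)=(1+o(1))\,\operatorname{tr}(K^{-1}\Sigma)\,\frac{(\ln W)^2}{8W}.$$
The Kaiser window with $\beta=\frac12\ln\big(W\ln(1/\varepsilon)\big)$ attains this asymptotic price under the scheduler of Section III-C. Every window of mean age at most $W/2$, whatever its span, has price at least $(1-o(1))\,\gamma(\ln W)^2/(\pi^2W)$.

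*Proof.* For the Kaiser window, take $t=e^{-2\beta}=1/(WL)$. Lemma 3 gives $J\sim(\ln W)^2/(4W)$. Thus $tL$, $\varepsilon$ and $V(h)$ are all $o(J)$, and $JL\to0$. Proposition 1 gives the upper bound.

Conversely, take any sequence of windows of span $W$. Let $t=(\ln W)^4/W$, so that $A\sim\frac12\ln W$ in Lemma 2. Put
$$q=(|\hat h|^2/t)\,1_{\{|\omega|\le\omega_0\}}.$$
By Lemma 2(a) and continuity in $\omega_0$, we can choose $\omega_0\le W^{-1/2}$ so that $J\sim(\ln W)^2/(4W)$. This $q$ is narrowband, $J\ln(1/J)=o(t)$, and $\varepsilon=o(J)$. Proposition 2 gives the lower bound. The same argument with Lemma 2(b) proves the last assertion. ∎

To first order, the optimal price does not depend on $\varepsilon$ within the stated range. It depends on the utility and the Lagrange multipliers only through $w^*$ and $G$.

## V. Examples

### A. Wireless communication model

Suppose that one UE is served per slot and that the slots are independent. Let the available rates be independent across UEs, with distribution functions $F_i$ on $[0,\hat r]$ whose densities are bounded, continuous and positive on $(0,\hat r)$. Shannon rates under Rayleigh fading, conditioned to be at most $\hat r$, are an example. Suppose also that $w^*>0$ and that some UE lies outside $G$.

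For $w>0$,
$$\partial_iH(w)=\int x\prod_{j\ne i}F_j(w_ix/w_j)\,dF_i(x).$$
By dominated convergence, $H$ is $C^2$, and the off-diagonal entries $H_{ij}$ of its Hessian at $w^*$ are negative. By homogeneity, this Hessian annihilates $w^*$. Its quadratic form is therefore
$$\sum_{i<j}|H_{ij}|\,w_i^*w_j^*\,(z_i/w_i^*-z_j/w_j^*)^2 .$$
This vanishes only on multiples of $w^*$, so $K$ is positive definite. Also $m_w=\nabla H(w)$, and $\Sigma\ne0$ because the allotted rates are not constant. Conditions 1 and 3 hold.

### B. EWMA, rectangular and cascaded windows

**Corollary 1.** Under the hypotheses of Theorem 2, fix $n\ge1$. Let $h$ be the $n$-fold convolution of the EWMA with $a=1/W$, or of the rectangular window of length $W$. Then
$$\Delta(h,\varepsilon)=W^{-2n/(2n+1)+o(1)} .$$

*Proof.* The two basic transforms have moduli $a/|1-(1-a)e^{i\omega}|$ and $|\sin(W\omega/2)|/(W|\sin(\omega/2)|)$. Each is at most $\min(1,C/(W|\omega|))$. Each is also at least $1/(CW\omega)$ on half of every interval of length $2\pi/W$ in $[2\pi/W,\pi]$.

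Hence $J_h(t)$ has order $t^{-1/(2n)}/W$ whenever $1\ll t^{-1/(2n)}\ll W$. It follows that $\Gamma$ has order $W^{-2n/(2n+1)}$. Since $V(h)\le2/W$, Theorem 1 applies. ∎

For the EWMA, the filter in (2) is explicit:
$$\sum_jf_jz^j=\frac{1-(1-a)z}{1-(1-a)e^{-J}z}.$$
With the parameters of Theorem 1, its memory is $W^{2/3+o(1)}$ slots. Our bias thus moves faster than the EWMA, whereas the bias in [1], which serves the long-run guarantee, moves more slowly.

## VI. Conclusion

Under Conditions 1–3, and for $\exp(-W^{o(1)})\le\varepsilon\le1/W$, the shape of the averaging window determines the order of the price of a rate guarantee. The two customary windows cost $W^{-2/3+o(1)}$. The Kaiser window costs $(1+o(1))\,\gamma(\ln W)^2/(8W)$, and no window of the same span improves on this constant.

These results are asymptotic, and we have not evaluated the gain at practical window lengths. Our scheduler also uses the channel statistics. We leave open whether a simple rule without this knowledge attains the same constant.

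## Appendix

### A spectral bound for every window: proof of Lemma 2

We use a standard fact [13]. If a function is bounded and analytic in a disc or half-plane, the logarithm of its modulus is at most the Poisson integral of the logarithm of its boundary modulus. We also use
$$\ln(1+|\hat h|^2/t)\ge2(A+\ln|\hat h|)^+. \tag{14}$$

(a) Put $F(z)=\sum_{j<W}h_je^{izs_j}$ and $\chi=A+\ln|F|$. Then $\chi$ is subharmonic and $\chi(0)=A$. For real $x$, we have $|F(x)|=|\hat h(2x/W)|$ and $\chi(x)\le A$. The functions $e^{iz}F(z)$ and $e^{-iz}F(z)$ are bounded in the upper and lower half-planes, respectively. Hence, for nonreal $z$,
$$\chi(z)\le|\operatorname{Im}z|+\int_{\mathbb R}\frac{|\operatorname{Im}z|}{\pi|x-z|^2}\,\chi^+(x)\,dx .$$

Let $Z$ be the projection onto the complex plane of a uniform point on the sphere of radius $A$ in $\mathbb R^3$. Its law is rotation invariant, and $|\operatorname{Im}Z|$ is uniform on $[0,A]$. The sub-mean-value inequality gives
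$$A\le\mathbb E\,\chi(Z)\le\frac A2+\int\chi^+(x)\,b(x)\,dx,\qquad b(x)=\mathbb E\,\frac{|\operatorname{Im}Z|}{\pi|x-Z|^2}. \tag{15}$$

To compute $b$, first take $A=1$ and $x>0$. Given $|\operatorname{Im}Z|=y$, the real part of $Z$ has the arcsine law on $[-\sqrt{1-y^2},\sqrt{1-y^2}]$. The conditional mean of $1/(x+iy-\operatorname{Re}Z)$ is therefore $(x^2-1+2ixy)^{-1/2}$, with the principal root. Thus
$$\pi b(x)=-\operatorname{Im}\int_0^1\frac{dy}{\sqrt{x^2-1+2ixy}}=-\operatorname{Im}\frac{x+i-\sqrt{x^2-1}}{ix}=1-\sqrt{(1-x^{-2})^+}.$$
By symmetry and scaling, for general $A$,
$$b(x)\le\min\Big(\frac1{\pi A},\ \frac A{\pi x^2}\Big).$$
With $T=\sqrt W/2$, inequality (15) now gives
$$\frac A2\le\frac1{\pi A}\int_{-T}^T\chi^+(x)\,dx+\frac{2A^2}{\pi T}.$$
The integral is therefore at least $(1-o(1))\pi A^2/2$. By (14),
$$I\ge\frac2{\pi W}\int_{-T}^T\chi^+(x)\,dx\ge(1-o(1))\frac{A^2}{W}.$$

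(b) For $0<x<1$, Jensen's inequality gives $\sum_jh_jx^j\ge x^{W/2}$. The Poisson bound in the disc then gives
$$\Big\langle\frac{1-x^2}{|1-xe^{i\omega}|^2}\,\ln\frac1{|\hat h|}\Big\rangle\le\frac W2\ln\frac1x .$$
Divide by $1-x$ and let $x\uparrow1$. Fatou's lemma and $|1-e^{i\omega}|\le|\omega|$ yield
$$\int_{-\pi}^{\pi}\omega^{-2}\ln(1/|\hat h|)\,d\omega\le\pi W/2.$$
Put $\omega_1=4A/(\pi W)$. Since $(A+\ln|\hat h|)^+\ge(A+\ln|\hat h|)\min(1,\omega_1^2/\omega^2)$,
$$\int_{|\omega|\le W^{-1/2}}(A+\ln|\hat h|)^+\,d\omega\ge A\big(4\omega_1-2\omega_1^2\sqrt W\big)-\frac{\pi W\omega_1^2}2=(1-o(1))\frac{8A^2}{\pi W}.$$
Now apply (14). ∎

### The Kaiser window: proof of Lemma 3

Write $\operatorname{sinc}x=(\sin x)/x$. We use the transform [17]
$$\int_{-1}^1I_0\big(\beta\sqrt{1-s^2}\big)e^{ixs}\,ds=2\operatorname{sinc}\sqrt{x^2-\beta^2}.$$
The function $I_0(\beta\sqrt{1-s^2})-1$, extended by zero outside $[-1,1]$, is continuous. Its transform is
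$$D(x)=2\operatorname{sinc}\sqrt{x^2-\beta^2}-2\operatorname{sinc}x.$$
For $|x|\ge2\beta$ we have $D(x)=O(1/|x|)$, and the mean value theorem also gives $D(x)=O(\beta^2/x^2)$.

Apply Poisson summation to this function, and sum the constant 1 directly. For $|x|\le\pi W/2$,
$$\frac2W\sum_{j<W}I_0\Big(\beta\sqrt{1-s_j^2}\Big)e^{ixs_j}=D(x)+\frac{2\sin x}{W\sin(x/W)}+O(\beta^2/W^2).$$
At $x=0$ this is asymptotic to $e^\beta/\beta$. Normalizing, and writing $x=W\omega/2$, we obtain
$$q(\omega)\le\begin{cases}C\beta^2\exp\big(2\sqrt{(\beta^2-x^2)^+}\big),&|x|\le2\beta,\\[2pt] C\beta^2/x^2,&2\beta<|x|\le\pi W/2.\end{cases}$$

Now $J=\frac1{\pi W}\int\ln(1+q)\,dx$. The first range contributes at most $(\beta^2+O(\beta\ln\beta))/W$, and the second contributes $O(\beta/W)$. Lemma 2(a) supplies the matching lower bound, so $J\sim\beta^2/W$.

All but $o(J)$ of the integral comes from $|\omega|\le4\beta/W$, so $q$ is narrowband. Finally, $h$ is unimodal and $I_0(\beta)\le e^\beta$. Hence $V(h)=2\max_jh_j=O(\beta/W)$. ∎
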